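# The Limits of Hypothesis Adaptation: Tight Trade-offs between Storage and Gradient Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learning objective is a weighted sum of $K$ element objectives, it is natural to pre-learn some hypotheses and adapt them each time the weights change. Ding and Zhou proposed a boosting method for this task and left its theoretical guarantees open. We determine how much any such method can gain in the worst case. We consider a fixed number $K$ of smooth convex element objectives with bounded minimizers, in a dimension $d$ that is at least a suitable polynomial in the inverse accuracy. The learner stores $S$ arbitrary bits after unlimited preprocessing, receives the weights, and makes $n$ gradient queries. Learning from scratch reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ queries. We prove that when $n$ is below a small constant times $\varepsilon^{-1/2}$, the necessary and sufficient storage is
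$$\Theta_K\Big(d\,\varepsilon^{-(K-1)/2}\log\frac1{(n+1)^2\varepsilon}\Big)$$
bits, even if the $K$ exact element hypotheses are given for free. Thus preprocessing saves at most a constant factor in queries until the memory is comparable to a lookup table for all weights. For strongly convex objectives we also determine the error at high accuracy, up to constant factors in front of and inside the exponential. The lower bounds hold for arbitrary encodings and arbitrary randomized algorithms.

## 1 Introduction

In preference based objective adaptation [Ding and Zhou, 2018], a learner repeatedly changes its training objective in response to feedback, and every change calls for a new hypothesis. To reduce this cost, their Adapt-Boost method learns one hypothesis per element objective in advance and combines these hypotheses with gradient boosting updates. In their experiments it improves on standard training while using half the iterations. It is natural to ask whether such savings can be guaranteed, and whether a better adaptation method, or a larger collection of pre-learned hypotheses, could save much more.

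We study this question under the following model. A hypothesis is a vector $x\in\mathbb R^d$, such as a vector of parameters or of predictions on a sample. Fix $K\ge2$, let $\Delta$ be the probability simplex in $\mathbb R^K$, and write
$$L^{w}=\sum_{k=1}^K w^k l^k,\qquad \operatorname{gap}_w(x)=L^w(x)-\min L^w,\qquad w\in\Delta. \tag{1}$$
For $\mu\ge0$, the class $\mathcal F_\mu$ consists of the tuples $(l^1,\dots,l^K)$ with two properties:

- Each $l^k$ is $\mu$-strongly convex and has a $1$-Lipschitz gradient. The value $\mu=0$ means ordinary convexity.
- Every $L^w$ has a minimizer in the unit ball.

A common regularizer can be absorbed into the elements. Normalizing $w$ in the Euclidean norm instead changes gaps by a factor of at most $\sqrt K$.

An *$(S,n)$ adaptation scheme* has two stages, which may share a random seed.

1. The *encoder* sees the entire tuple, computes without restriction, and stores $S$ bits.
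2. The *adapter* receives $w$, the stored bits, and an exact minimizer $f^k$ of each $l^k$. It makes $n$ adaptive queries and outputs any $\hat x\in\mathbb R^d$. A query at $x$ returns $l^k(x)$ and $\nabla l^k(x)$ for all $k$.

The scheme is *$\varepsilon$-accurate* if $\mathbb E\operatorname{gap}_w(\hat x)\le\varepsilon$ for every tuple in $\mathcal F_\mu$ and every $w\in\Delta$.

Two strategies are immediate. One can store nothing and run an accelerated gradient method, or one can tabulate solutions for sufficiently many weights. We show that for fixed $K$ and large $d$, these strategies and their simplest combination are optimal in order. For convex objectives, no intermediate amount of storage gives more than a constant-factor speedup.

There are two main difficulties in proving this. First, the stored bits need not describe individual solutions. They may encode a preconditioner, or partial hints that serve many weights at once. Second, a tight bound must charge order $d$ bits for each constant-factor improvement at each weight, so it requires control of exponentially unlikely successes. We embed many linear systems with one hidden matrix into a single tuple of element objectives. We then bound the probability of solving all these systems by a determinant argument.

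## 2 Related Work

Adaptation from auxiliary hypotheses was studied by Li et al. [2013] before its use in objective adaptation by Ding and Zhou [2018]. The closest theoretical work that we know is that of Pan et al. [2026]. They analyze the offline memory needed in parametric optimization when the online solver is projected gradient descent, under strong convexity or a growth condition. In the strongly convex case, they find that accelerating this solver requires memory exponential in the number of steps. For the objectives (1), our lower bounds restrict neither the content of the memory nor the online solver, and they also cover convex objectives without a growth condition.

The number of stored solutions needed without further optimization is well studied. Giesen et al. [2012] obtain the order $\varepsilon^{-1/2}$ for one parameter, and Blechschmidt et al. [2015] treat several parameters. The underlying covering argument, which we use in Lemma 1, goes back to Dudley [1974]. Such counts do not rule out compressing the table or replacing part of it by queries. For strongly convex quadratic elements, substantial compression is indeed possible by reduced basis methods [Bachmayr and Cohen, 2017]. Our hard objectives are not quadratic.

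Classical oracle lower bounds [Nemirovski and Yudin, 1983] allow no preprocessing. Memory lower bounds such as those of Marsden et al. [2022] restrict working memory, which is unlimited here. For randomized linear system solvers without preprocessing, lower bounds are given by Braverman et al. [2020] and, with the optimal order, by Dereziński et al. [2026].

Our proof borrows several ideas. The reduction to block Krylov spaces is due to Chewi et al. [2023]; we prove the version for parallel queries that we need. Removing stored information by solving many instances at once is standard in cryptography; see Chung et al. [2020]. Our choice of spectrum is guided by Szegő's inequality and its connection with large deviations [Gamboa et al., 2016]. Smoothing a maximum of affine functions to obtain a hard objective follows Guzmán and Nemirovski [2015].

## 3 Storage Limits for Hypothesis Adaptation

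Let $S_*(n,\varepsilon)$ be the least $S$ for which an $\varepsilon$-accurate $(S,n)$ scheme exists. The symbols $c,C$ denote positive constants that may change between occurrences. They are absolute in Section 5 and may depend on $K$ elsewhere.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds for every $K\ge2$. Let $\mu\ge0$, $\varepsilon>0$, $n\ge0$ and $\bar\varepsilon=\max\{\varepsilon,\mu\}$. If $(n+1)^2\bar\varepsilon\le c_0$ and $d\ge C\varepsilon^{-5K/2}$, then*
$$S_*(n,\varepsilon)=\Theta_K\Big(d\,\varepsilon^{-(K-1)/2}\log\frac1{(n+1)^2\bar\varepsilon}\Big).$$
*If $(n+1)^2\varepsilon\ge2$, then $S_*(n,\varepsilon)=0$ in every dimension.*

The next theorem covers the range in which strong convexity gives linear convergence.

**Theorem 2.** *Let $K\ge2$, $0<\mu\le1/16$ and $n\ge\mu^{-1/2}$. For $B\ge0$, put*
$$\varepsilon_B=\min\{\mu,\ B^{-2/(K-1)}\},$$
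*with $\varepsilon_0=\mu$. Suppose that $d\ge C(n+1)^5\varepsilon_B^{-5(K-1)/2}$. Then the infimum $\varepsilon_*$ of the accuracies of $(\lfloor Bd\rfloor,n)$ schemes satisfies*
$$c\,\varepsilon_B\,e^{-Cn\sqrt\mu}\le\varepsilon_*\le C\,\varepsilon_B\,e^{-cn\sqrt\mu}.$$
*The lower bound holds for all $n\ge0$.*

The upper bounds are proved in Section 4 and the lower bounds in Sections 5 and 6.

**Remark 1** For $\mu=0$, Theorem 1 describes an abrupt transition. With fewer than $cd\varepsilon^{-(K-1)/2}$ bits, order $\varepsilon^{-1/2}$ queries are needed, as when learning from scratch. With $Cd\varepsilon^{-(K-1)/2}\log(1/\varepsilon)$ bits, no query is needed. In between, a constant number of extra bits per coordinate of each table entry halves the order of the query count.

**Remark 2** For $\mu>0$ and $\varepsilon\le c\varepsilon_B$, Theorem 2 gives query complexity $\Theta_K(\mu^{-1/2}\log(\varepsilon_B/\varepsilon))$ in sufficiently high dimension. Storage of up to $d\mu^{-(K-1)/2}$ bits therefore leaves the order of the complexity unchanged.

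**Remark 3** Each iteration of Adapt-Boost evaluates one gradient, fits weak hypotheses to it, and combines them with the $f^k$. If the weak learner obtains information about the losses only through these quantities, then $n$ iterations form a $(0,n)$ scheme. On $\mathcal F_0$ it therefore needs $\Omega(\varepsilon^{-1/2})$ iterations, whatever the step sizes or selection rule. This is a worst-case statement over losses that may couple different examples, and it does not preclude savings on particular data.

## 4 Table Based Hypothesis Adaptation

We use two guarantees for accelerated gradient methods started at $x_0$. For a convex objective with a $\beta$-Lipschitz gradient and minimizer $x_*$, $n$ queries give a gap of at most
$$2\beta\|x_0-x_*\|^2/(n+1)^2 \tag{2}$$
[Beck and Teboulle, 2009]. If $\beta=1$ and the objective is $\mu$-strongly convex, $n$ queries multiply the gap by at most $2e^{-n\sqrt\mu}$ [Nesterov, 2004, Section 2.2]. Taking $x_0=0$ in (2) proves the last assertion of Theorem 1.

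Fix a tuple in $\mathcal F_\mu$, and choose a minimizer $x_w$ of each $L^w$ in the unit ball. Let $v(x)=(l^k(x)-\min l^k)_{k\le K}$. By smoothness, $v(x)\in[0,2]^K$ on the unit ball.

**Lemma 1.** *For $0<\eta\le1$, there is a set $\mathcal C_\eta$ of at most $C\eta^{-(K-1)/2}$ points $x_{w'}$ such that $\min_{x\in\mathcal C_\eta}\operatorname{gap}_w(x)\le\eta$ for every $w\in\Delta$.*

*Proof.* Let $P$ project onto the vectors with coordinate sum zero, and put $z_w=w-Pv(x_w)$. Using $\langle a,b\rangle\le\|a+b\|^2/4$, we obtain
$$\operatorname{gap}_w(x_{w'})+\operatorname{gap}_{w'}(x_w)=\langle w-w',P(v(x_{w'})-v(x_w))\rangle\le\tfrac14\|z_w-z_{w'}\|^2.$$
The points $z_w$ lie in a $(K-1)$-dimensional ball of radius $1+2\sqrt K$. A maximal $2\sqrt\eta$-separated subset gives the required set. ∎

**Lemma 2.** *Let $\mu\le1/4$, $0<\eta\le1$, $\delta>0$ and $d\ge\log(2/\eta)$. Put $\varrho=\sqrt{\eta/\max\{\mu,\eta\}}$. There is an encoding with at most*
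$$Cd\,\eta^{-(K-1)/2}\log(2+\varrho/\delta)$$
*bits from which, given any $w$ and without queries, one can recover a point $x_0$ within distance $\delta$ of a point $u$ with $\operatorname{gap}_w(u)\le3\eta$.*

*Proof.* A point in a known ball of radius $a$ can be specified to accuracy $b$ with $\lceil d\log_2(1+2a/b)\rceil$ bits. Let $\eta_i=4^i\eta$ and $\varrho_i=\sqrt{\eta_i/\max\{\mu,\eta_i\}}$. Let $I\ge0$ be the least index with $\eta_I\ge\mu$.

For $i=I,\dots,0$, we encode the points of $\mathcal C_{\eta_i}$ to accuracy $\varrho_i$. At level $I$ this takes $O(d)$ bits per point, since $\varrho_I=1$. At a level $i<I$, each point $x_{w'}$ has a parent in $\mathcal C_{\eta_{i+1}}$ whose $w'$-gap is at most $4\eta_i$. By strong convexity, the parent is within $3\varrho_i$ of the point. The decoded parent is therefore within $3\varrho_i+\varrho_{i+1}\le5\varrho_i$. A pointer and $O(d)$ further bits suffice.

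The total number of points is at most $C\eta^{-(K-1)/2}$, by summing a geometric series. Finally, refine each point $u\in\mathcal C_\eta$ to accuracy $\delta$, and store each coordinate of $v(u)$ to accuracy $\eta$. Given $w$, select the entry with the smallest stored weighted loss. Its gap is at most $3\eta$. ∎

---
**Algorithm 1** Table based adaptation

1. **Before seeing $w$:** store the encoding of Lemma 2.
2. **Given $w$:** decode the corresponding point $x_0$.
3. Run an accelerated gradient method from $x_0$ for $n$ queries, as specified below.
---

*Proof of the upper bound in Theorem 1.* Take $\eta=\varepsilon/54$, $\kappa=(n+1)^{-2}$ and $\delta^2=\varepsilon/(9\kappa)$. In the last step, minimize $F=L^w+\frac\kappa2\|\cdot-x_0\|^2$, whose gradient is $2$-Lipschitz.

Put $G=3\eta+\kappa\delta^2/2=\varepsilon/9$. Evaluating $F$ at $u$ gives $\min F\le\min L^w+G$. Hence the minimizer $x_F$ satisfies $\kappa\|x_F-x_0\|^2\le2G$. By (2), $F(\hat x)-\min F\le8G$, and so $\operatorname{gap}_w(\hat x)\le9G=\varepsilon$. The storage bound follows from $\varrho^2/\delta^2\le9/((n+1)^2\bar\varepsilon)$. ∎

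*Proof of the upper bound in Theorem 2.* If $B\le C\mu^{-(K-1)/2}$, take $x_0=0$. Otherwise, apply Lemma 2 with $\delta=\varrho$ and with $\eta\le\mu$ a sufficiently large constant multiple of $B^{-2/(K-1)}$. The encoding then fits in $\lfloor Bd\rfloor$ bits. In both cases $\|x_0-x_w\|^2\le C\varepsilon_B/\mu$, using strong convexity in the second case.

Since $n\ge\mu^{-1/2}$, the first $\lfloor n/2\rfloor$ queries reduce the gap to $C\varepsilon_B$ by (2). The remaining queries multiply it by at most $2e^{-n\sqrt\mu/2}$. ∎

## 5 Linear Systems with Stored Information

We now consider $M$ linear systems $AX=Y_0$, where $A\in\mathbb R^{p\times p}$ is positive definite and $Y_0\in\mathbb R^{p\times M}$. A *solver* receives $Y_0$ and $S$ bits that may depend on $(A,Y_0)$ and on its random seed. It makes $n$ adaptive rounds of $M$ products with $A$ and outputs $X$. Its error is
$$\operatorname{Err}(X)=\frac1{pM}\big\|A^{1/2}(X-A^{-1}Y_0)\big\|_F^2.$$

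**Proposition 1.** *Let $p\ge2^{10}((n+1)M)^5$ and $0<\nu\le1/4$. Suppose a solver has expected error at most $e_0$ on every input with $\nu I\preceq A\preceq2I$ and $\|Y_0\|_{\rm op}\le2\sqrt p$.*

*(a) We have $e_0\ge\dfrac c\nu\exp\Big(-C(n+1)\sqrt\nu-\dfrac{CS}{pM}\Big)$.*

*(b) If $4(n+1)^2\nu\le1$ and $e_0\le1/(64\nu)$, then $S\ge c\,pM\log\dfrac1{(n+1)^2\nu}-CpM$.*

Throughout this section, put $D=(n+1)M$, $N=4D^3$ and $r=(n+2)M$. The assumption on $p$ implies $p\ge64Nr^2$.

### 5.1 Reduction to Matrix Polynomials

For $Y\in\mathbb R^{p\times r}$ and $Q(\lambda)=\sum_i\lambda^iQ_i$ with $Q_i\in\mathbb R^{r\times M}$, write $Q(A)Y=\sum_iA^iYQ_i$.

**Lemma 3.** *Let $A$ be a random symmetric matrix whose law is invariant under orthogonal conjugation. Let $Y=[Y_0,\dots,Y_{n+1}]$ be an independent standard Gaussian matrix with blocks of size $p\times M$. For every deterministic solver without stored bits, there is a random orthogonal matrix $O$ such that:*

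- *$OY_0=Y_0$, and $(OAO^\top,Y_0)$ has the same law as $(A,Y_0)$;*
- *the output on $(OAO^\top,Y_0)$ is $O\,Q(A)Y$ for a random $Q$ of degree at most $n$.*

*Proof.* Put $U_0=\{0\}$ and $V_0=\operatorname{span}Y_0$. For $t\ge1$, define
$$U_t=V_{t-1}+\operatorname{span}Y_t,\qquad V_t=U_t+AU_t.$$
Let $\mathcal H_t$ be generated by $Y_0,\dots,Y_t$ and $A|_{U_t}$. Let $\mathcal G_t$ be the group of orthogonal maps fixing $V_t$ pointwise.

We claim that, given $\mathcal H_t$, the law of $A$ is invariant under conjugation by $\mathcal G_t$. This holds for $t=0$. Given $\mathcal H_{t-1}$ and $Y_t$, the induction hypothesis gives invariance under the subgroup fixing $U_t$. The statistic $A|_{U_t}$ is equivariant under this subgroup, and its stabilizer is $\mathcal G_t$. Conditioning on an equivariant statistic preserves invariance under its stabilizer. To see this, conjugate $A$ by an independent Haar element of the subgroup. Given $A$ and the new value of the statistic, that element is uniform on a coset of the stabilizer. This proves the claim.

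Starting with $O_0=I$, we construct $\mathcal H_t$-measurable matrices $O_t$ that have the first stated property. We also require that, on input $(O_tAO_t^\top,Y_0)$, all queries in the first $t$ rounds lie in $O_tU_t$.

Suppose $O_{t-1}$ has been constructed. The first $t-1$ rounds use only $A|_{U_{t-1}}$, so the next query matrix $Z$ is $\mathcal H_{t-1}$-measurable. Almost surely, the projection of $Y_t$ onto $V_{t-1}^\perp$ has rank $\min\{M,\dim V_{t-1}^\perp\}$. We can therefore choose $g\in\mathcal G_{t-1}$, depending only on $\mathcal H_{t-1}$ and $Y_t$, with $\operatorname{span}(O_{t-1}^\top Z)\subseteq gU_t$. Set $O_t=O_{t-1}g$.

By the claim, this preserves the law of the input. Since $g$ fixes $U_{t-1}$ and $AU_{t-1}$, it also preserves all earlier answers. The next query is thus still $Z$, and it lies in $O_tU_t$.

Treat the output as the query of round $n+1$, and take $O=O_{n+1}$. The space $U_{n+1}$ is contained in the span of $Y,AY,\dots,A^nY$. ∎

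### 5.2 Choosing the Spectrum

The usual Chebyshev bound says that a polynomial is large somewhere on the spectrum. Stored bits could suppress that part of the spectrum, so we need a bound on a geometric mean. Write $\operatorname{GM}_{k\in I}$ for the geometric mean over $I$.

**Lemma 4.** *Let $0<\tau\le1/4$ and $\rho=(1-\sqrt\tau)/(1+\sqrt\tau)$. There are $\lambda_1,\dots,\lambda_N\in(\tau,1)$ with the following property. For every polynomial $\pi$ of degree at most $D$ with $\pi(0)\ne0$, there is a set $I$ of $N/2$ indices such that*
$$\operatorname{GM}_{k\in I}|\pi(\lambda_k)|\ge\tfrac12\rho^D|\pi(0)|,\qquad\operatorname{GM}_{k\in I}\lambda_k^{-1}\ge\frac1{16\tau}.$$

*Proof.* Let $m=2D^2$ and $\gamma=(1/\tau-1)/4$. Let $\xi$ be the increasing affine map from $[1,1/\tau]$ onto $[-1,1]$, and let $T_m$ be the Chebyshev polynomial of degree $m$. For $i=1,\dots,2D$, put $t_i=(2i-1)/(2D)-1$. Let $Z_i\subset(1,1/\tau)$ be the $m$ solutions of $T_m(\xi(z))=t_i$. The $\lambda_k$ are the reciprocals of these $2Dm=N$ points.

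Comparing leading coefficients gives, for every complex $\zeta$,
$$\prod_{z\in Z_i}|z-\zeta|=2\gamma^m|T_m(\xi(\zeta))-t_i|. \tag{3}$$
Since $\xi(0)=-(\rho+\rho^{-1})/2$, we have $1\le|T_m(\xi(0))|\le\rho^{-m}$. Also $|t_i|\le1-1/(2D)$. Therefore
$$\gamma^m/D\le\prod_{z\in Z_i}z\le4\gamma^m\rho^{-m}. \tag{4}$$

Factor $\pi(\lambda)=\pi(0)\prod_{a=1}^D(1-\zeta_a\lambda)$, allowing $\zeta_a=0$. The $t_i$ have spacing $1/D$, so each $\zeta_a$ satisfies $|T_m(\xi(\zeta_a))-t_i|<1/(2D)$ for at most one $i$. Choose $D$ indices $i$ for which no $\zeta_a$ does so. For these indices, (3) and (4) give
$$\prod_{z\in Z_i}|1-\zeta_a/z|\ge\rho^m/(4D)\qquad\text{for every }a.$$
Let $I$ index the union of the chosen sets $Z_i$. The first bound follows from $(4D)^{-D/m}\ge1/2$. The second follows from (4), since $\gamma D^{-1/m}\ge\gamma/2\ge1/(16\tau)$. ∎

### 5.3 A Determinant Bound

Let $q=\lfloor p/(2N)\rfloor$. Put $q_1=\dots=q_N=q$ and $q_0=p-Nq$, so that $Nq\ge p/4$ and $q_0\ge p/2$. Split the columns of a Haar orthogonal matrix into groups of these sizes, and let $\Pi_0,\dots,\Pi_N$ be the projections onto their spans. With $Y$ an independent Gaussian matrix as in Lemma 3, define
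$$W_k=\frac{Y^\top\Pi_kY}{q_k},\qquad J(W)=\operatorname{tr}W-r-\log\det W,\qquad\Psi=\sum_{k=0}^Nq_kJ(W_k).$$
The $W_k$ are independent normalized Wishart matrices. Note that $J(W)$ is the sum of the nonnegative function $\psi(x)=x-1-\log x$ over the eigenvalues of $W$.

**Lemma 5.** *The event $\mathcal E=\{\Psi\le8S+p\}$ fails with probability less than $2^{-S-2}$.*

*Proof.* Fix $k$, and note that $q_k\ge2r$. By Bartlett's decomposition, $q_kJ(W_k)$ is a sum of independent terms. There are $r(r-1)/2$ squared standard normals. The other $r$ terms have the form $q_k\psi(\chi/q_k)$, where $\chi$ is chi-squared with $a\in(q_k-r,q_k]$ degrees of freedom. For such a term,
$$q_k\psi(\chi/q_k)\le q_k\psi(\chi/a)+q_k\log(q_k/a)\le2a\psi(\chi/a)+2r.$$
The two chi-squared Chernoff bounds give $\Pr(a\psi(\chi/a)/2>t)\le2e^{-t}$. Integrating, $\mathbb E e^{a\psi(\chi/a)/4}\le3$. Hence
$$\mathbb E e^{q_kJ(W_k)/8}\le(4/3)^{r(r-1)/4}(3e^{r/4})^r\le e^{2r^2}.$$
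By Markov's inequality, $\Pr(\mathcal E^c)\le\exp(2(N+1)r^2-S-p/8)\le e^{-S-p/16}$. Finally, $p\ge2^{10}$. ∎

We have $|\log x|\le1+\psi(x)$ for all $x>0$. Eigenvalue interlacing therefore gives, for $W\succ0$ and every $r\times j$ matrix $G$,
$$e^{-j-J(W)}\det(G^\top G)\le\det(G^\top WG)\le e^{j+J(W)}\det(G^\top G). \tag{5}$$

**Lemma 6.** *On $\mathcal E$, for every $M/2\le j\le M$ and every $r\times j$ matrix polynomial $R$ of degree at most $n+1$,*
$$\frac1{pM}\sum_{k=1}^N\frac{\|\Pi_kYR(\lambda_k)\|_F^2}{\lambda_k}\ge\frac c\tau\exp\Big(-12(n+1)\sqrt\tau-\frac{CS}{pM}\Big)\det\big(R(0)^\top R(0)\big)^{1/j}.$$

*Proof.* We may assume that $R(0)$ has rank $j$. Let the columns of $F$ be an orthonormal basis of its range, and put $\pi(\lambda)=\det(F^\top R(\lambda))$. Then $\deg\pi\le D$ and $\det(R(\lambda)^\top R(\lambda))\ge\pi(\lambda)^2$, with equality at $\lambda=0$. The arithmetic–geometric mean inequality and (5) give
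$$\|\Pi_kYR(\lambda_k)\|_F^2=q\operatorname{tr}\big(R(\lambda_k)^\top W_kR(\lambda_k)\big)\ge qj\,e^{-1-J(W_k)/j}\,|\pi(\lambda_k)|^{2/j}.$$

Divide by $\lambda_k$, sum over the set $I$ of Lemma 4, and apply the same mean inequality again. The sum is at least
$$\frac{Nqj}{2e}\cdot\frac1{16\tau}\cdot\exp\Big(-\frac{2\Psi}{Nqj}\Big)\cdot\Big(\frac{\rho^D|\pi(0)|}2\Big)^{2/j}.$$
Now use $Nqj\ge pM/8$, $\Psi\le8S+p$, $2D/j\le4(n+1)$ and $\rho\ge e^{-3\sqrt\tau}$. ∎

### 5.4 Proof of Proposition 1

Put $H=\sum_{k=1}^N\lambda_k\Pi_k$. We use the following matrices, both of which satisfy $\nu I\preceq A\preceq2I$.

- For (a), take $\tau=\nu$ and $A=\nu\Pi_0+H$.
- For (b), take $\tau=1/(4(n+1)^2)\ge\nu$ and $A=\nu I+H$.

Let
$$\mathcal T=\{\|Y_0\|_{\rm op}\le2\sqrt p,\quad\sigma_{\min}(\Pi_0Y_0)\ge\sqrt p/2\}.$$
For an $a\times M$ standard Gaussian matrix with $a\ge M$, all singular values lie within $\sqrt M+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek, 2001]. Since $q_0\ge p/2$ and $p\ge2^{10}M$, taking $t=0.17\sqrt p$ gives $\Pr(\mathcal T)\ge1/2$.

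**Removing the stored bits.** On each input in $\mathcal T$, the solver has error at most $2e_0$ with probability at least $1/2$. There are only $2^S$ stored strings. By averaging, some fixed string and fixed seed give a deterministic solver with
$$\Pr(\mathcal T\cap\{\operatorname{Err}\le2e_0\})\ge2^{-S-2}.$$
The rotation in Lemma 3 preserves both $\mathcal T$ and the error. By Lemma 5, there is therefore an outcome in $\mathcal T\cap\mathcal E$ and a polynomial $Q$ of degree at most $n$ such that $X=Q(A)Y$ has $\operatorname{Err}(X)\le2e_0$. Fix this outcome.

**Part (a).** Let $E$ consist of the first $M$ columns of the $r\times r$ identity, so that $YE=Y_0$. Put $R(\lambda)=\lambda Q(\lambda)-E$. Then
$$pM\operatorname{Err}(X)=\|A^{-1/2}(AX-Y_0)\|_F^2\ge\sum_{k=1}^N\lambda_k^{-1}\|\Pi_kYR(\lambda_k)\|_F^2.$$
Since $R(0)^\top R(0)=I$, Lemma 6 gives the claim.

**Part (b).** Since $A=\nu I+H$, we can write $X=\tilde Q(H)Y$ with $\deg\tilde Q\le n$. Restricting the error to the range of $\Pi_0$ gives
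$$\|\nu\Pi_0X-\Pi_0Y_0\|_F^2\le pM/32.$$
At most $M/2$ singular values of this difference exceed $\sqrt p/4$. Put $j=\lceil M/2\rceil$. By the definition of $\mathcal T$, there is an $M\times j$ matrix $\Gamma$ with orthonormal columns such that $\sigma_{\min}(\nu\Pi_0X\Gamma)\ge\sqrt p/4$.

Set $R=\tilde Q\Gamma$. Then $\Pi_0X\Gamma=\Pi_0YR(0)$, so $R(0)^\top W_0R(0)\succeq I/(16\nu^2)$. The upper bound in (5), together with $J(W_0)/j\le4\Psi/(pM)$, gives
$$\det(R(0)^\top R(0))^{1/j}\ge c\,\nu^{-2}e^{-CS/(pM)}.$$
Since $\lambda_k\ge\tau^2/\lambda_k$ and $(n+1)\sqrt\tau=1/2$, Lemma 6 yields
$$\frac{\|H^{1/2}X\|_F^2}{pM}\ge\frac1{pM}\sum_{k=1}^N\lambda_k\|\Pi_kYR(\lambda_k)\|_F^2\ge\frac{c\tau}{\nu^2}e^{-CS/(pM)}.$$

On the other hand, $H\preceq A$, $\|H^{1/2}A^{-1}\|_{\rm op}^2\le1/\tau$ and $\|Y_0\|_F^2\le4pM$. Thus
$$\frac{\|H^{1/2}X\|_F^2}{pM}\le2\operatorname{Err}(X)+\frac8\tau\le\frac9\nu.$$
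Combining the two bounds gives $e^{CS/(pM)}\ge c\tau/\nu$, which proves (b). ∎

## 6 Hard Element Objectives

It remains to let the weight vector select one of the linear systems. For an integer $h\ge2$, let $\Delta_h$ be the set of weights whose coordinates are multiples of $1/h$. Distinct points of $\Delta_h$ are at distance at least $\sqrt2/h$. The number of points other than vertices is
$$M=\binom{h+K-1}{K-1}-K=\Theta_K(h^{K-1}).$$

**Lemma 7.** *Let $p=d-K$ and $\max\{4\mu,h^{-2}\}\le\nu\le1/4$. An $\varepsilon$-accurate $(S,n)$ adaptation scheme gives a solver with $S$ stored bits and $n$ rounds whose expected error on the inputs of Proposition 1 is at most $e_0=4608\,h^2\varepsilon/\nu$.*

*Proof.* Take an input $(A,Y_0)$ and put $\sigma=\sqrt\nu/(24h)$. Assign the columns of $\sigma Y_0/\sqrt p$ to the nonvertex points $w\in\Delta_h$, and call them $a_w$. Put $a_w=0$ at the vertices. In all cases $\|a_w\|\le2\sigma$.

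For $x=(s,y)\in\mathbb R^K\times\mathbb R^p$, define
$$b_w(x)=\tfrac16\langle w,s\rangle-\tfrac1{72}\|w\|^2-\langle a_w,y\rangle,\qquad g_w=\nabla b_w=(w/6,-a_w),$$
$$\phi(x)=\min_{x'}\Big\{\max_{w\in\Delta_h}b_w(x')+\tfrac12\|x-x'\|^2\Big\},$$
$$l^k(x)=\tfrac14\Big(\phi(x)+\tfrac12\|s\|^2+\tfrac12y^\top Ay-\tfrac12s^k\Big).$$

*The tuple belongs to $\mathcal F_\mu$.* The Moreau envelope $\phi$ is convex, and its gradient is $1$-Lipschitz and lies in the convex hull of the $g_w$. Hence each $l^k$ is $\nu/4$-strongly convex and has a $3/4$-Lipschitz gradient. For any $w\in\Delta$, the minimizer of $L^w$ satisfies $(s,Ay)=(w/2,0)-\nabla\phi(x)$. It follows that $\|s\|\le2/3$ and $\|y\|\le2\sigma/\nu\le1/12$, so the minimizer is in the unit ball.

*Each grid weight selects one system.* Fix $w\in\Delta_h$. Keeping only $b_w$ in the maximum gives
$$\phi\ge b_w-\tfrac12\|g_w\|^2. \tag{6}$$
Substituting the right side into $L^w$ gives a quadratic lower bound, whose minimizer is $x_*=(w/3,A^{-1}a_w)$.

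Consider $x'=x_*-g_w=(w/6,A^{-1}a_w+a_w)$. Its second block has norm at most $4\sigma/\nu$. For every other $w'\in\Delta_h$,
$$b_w(x')-b_{w'}(x')\ge\frac{\|w-w'\|^2}{72}-\frac{16\sigma^2}\nu\ge\frac1{36h^2}-\frac1{36h^2}=0.$$
Using this $x'$ in the definition of $\phi(x_*)$ shows that (6) is an equality at $x_*$. Thus $x_*$ minimizes $L^w$, and
$$\operatorname{gap}_w(s,y)\ge\tfrac18\|A^{1/2}(y-A^{-1}a_w)\|^2. \tag{7}$$
In particular, the element hypotheses are $f^k=(e_k/3,0)$, where $e_k$ is the $k$th vertex. They do not depend on $(A,Y_0)$.

*Simulation.* The solver stores the encoder's string for this tuple and runs the adapter for all $M$ nonvertex weights in parallel. It knows $\phi$ and the $f^k$, so each query requires only one product $Ay$. It returns the matrix whose columns are $\sqrt p/\sigma$ times the $y$-blocks of the outputs. Averaging (7) over the weights gives
$$\mathbb E\operatorname{Err}\le8\varepsilon/\sigma^2=4608\,h^2\varepsilon/\nu.\qquad∎$$

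*Proof of the lower bound in Theorem 1.* Take $h=\lfloor1/(600\sqrt\varepsilon)\rfloor$ and $\nu=\max\{4\mu,h^{-2}\}$. For sufficiently small absolute $c_0$, we have $h\ge2$ and $4(n+1)^2\nu\le1$, and $\nu/\bar\varepsilon$ is bounded by an absolute constant. Lemma 7 gives $e_0\le1/(64\nu)$.

Since $(n+1)M\le C\varepsilon^{-K/2}$, the assumption on $d$ implies the dimension condition of Proposition 1, and also $p\ge d/2$. Apply part (b). After decreasing $c_0$, its logarithmic term dominates its subtracted term, and we obtain
$$S\ge c\,pM\log\frac1{(n+1)^2\bar\varepsilon}\ge c\,d\,\varepsilon^{-(K-1)/2}\log\frac1{(n+1)^2\bar\varepsilon}.\qquad∎$$

*Proof of the lower bound in Theorem 2.* Take $\nu=4\mu$ and $h=\lceil C\varepsilon_B^{-1/2}\rceil$, with $C\ge1$ large enough that $M\ge B$. Then $h^{-2}\le\nu$ and $M\le C\varepsilon_B^{-(K-1)/2}$. The assumption on $d$ implies the dimension condition of Proposition 1, and $S/(pM)\le2$. For any $\varepsilon$-accurate scheme, Lemma 7 and part (a) give
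$$4608\,h^2\varepsilon\ge c\,e^{-C(n+1)\sqrt\mu}.$$
Since $h^{-2}\ge c\varepsilon_B$ and $\mu\le1/16$, the claim follows. ∎

## 7 Conclusion and Future Work

For a fixed number of smooth convex element objectives in high dimension, a quantized table followed by an accelerated gradient method is an order-optimal way to adapt hypotheses. The element hypotheses alone save at most a constant factor in the worst case. A stronger guarantee for Adapt-Boost, or for any replacement, must therefore use additional structure in the losses.

Several questions remain. Our dimension requirement is polynomial in $1/\varepsilon$ only for fixed $K$, and we have not matched the dependence of the constants on $K$. It would also be useful to determine the trade-off for losses that separate over examples, and for nonsmooth losses such as the hinge loss.
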